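# Limits of Divergence Minimization for Finite Mixtures: Breakdown Points, Sharp Bias Rates, and a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much contamination minimum-divergence estimators tolerate in mixtures with $K\ge2$ components. We study global minimizers of a fixed smooth divergence whose residual-adjustment function grows at most like a square root, such as the Hellinger and negative exponential divergences. The components belong to a class of one-parameter exponential families that includes the normal location and Poisson families. The true parameters lie in a bounded set, and the fitted parameters range over an unbounded one.

For every such divergence, the maximal bias under $\epsilon$-contamination, in a truncated Wasserstein distance, has exact order $\epsilon^{1/(4K-4)}$. The minimax order is $\epsilon^{1/(2K-1)}$. As the divergence from the $(K-1)$-component model tends to zero, the breakdown point is asymptotic to that divergence divided by the slope of the generator at infinity. For normal mixtures with fitted means bounded by $\rho\sqrt{2\log(1/\epsilon)}$, we find the bias exponent for every $\rho$. Finally, for Poisson mixtures, a generator that changes with the sample size is efficient and restores the minimax order in $\epsilon$.

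## 1 Introduction

Finite mixtures are usually fitted by maximum likelihood, and a single outlier can destroy such a fit. Minimum-divergence estimators are an attractive replacement because they are efficient at the model and discount observations that the model does not explain. Li and Vidyashankar (2025) developed a divergence-minimization (DM) algorithm that computes them for latent-structure models. For divergences with a bounded residual-adjustment function (RAF), their Theorem 7 states a positive breakdown bound and a bias bound that is linear in the contamination level. Both bounds depend on the local curvature at the true parameter. This leaves open how robust the estimators are when components overlap or are rare, and whether a better divergence would help.

We answer these questions by finding (i) the breakdown point, with its asymptotically exact constant, (ii) the exact order of the maximal bias, and (iii) for normal mixtures, how tightly the parameter space must be bounded to recover the minimax exponent. The sharp results concern one-parameter exponential families and the generators specified in Section 2.

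The obstruction is simple. Ignoring a cluster of outliers of mass $\epsilon$ costs order $\epsilon$ in divergence, whereas misfitting the bulk by $\tau$ in $L^1$ costs only order $\tau^2$. Once $\epsilon\gg\tau^2$, the estimator gives up a genuine component in order to fit the outliers.

### 1.1 Background and literature review

Efficient and robust minimum-divergence estimation goes back to Beran (1977) and Lindsay (1994). The familiar breakdown point of $1/2$ (Park and Basu, 2004) requires the fitted density to become singular to the truth as the parameter diverges. This fails in a mixture, where one component can leave while the others stay. Simpson's (1987) lower bound for the Hellinger distance does apply, but it is quadratic in the affinity gap. We show that the correct order is linear. Cutler and Cordero-Braña (1996) studied Hellinger estimation of mixtures, and Roy et al. (2026) give recent breakdown and efficiency trade-offs for general divergences.

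That outliers can capture a component is known from García-Escudero and Gordaliza (1999) for trimmed $k$-means, and from Hennig (2004) for likelihood methods. Hennig also relates breakdown to the quality of fits with fewer components. Our contribution is the sharp quantitative form of this effect for divergences.

Ho, Nguyen and Ritov (2020) and Lecestre (2023) obtain Hellinger-based robustness guarantees for mixtures. A Hellinger error of order $\sqrt\epsilon$, combined with the comparison inequalities of Heinrich and Kahn (2018) and Wu and Yang (2020), gives a Wasserstein error $O(\epsilon^{1/(4K-2)})$. The same inequalities and the minimum-distance theory of Donoho and Liu (1988) give the benchmark $\epsilon^{1/(2K-1)}$. The true exponent for divergences lies strictly between these two and, to our knowledge, is new. Jung and Gao (2026) show that total variation and Hellinger distance are nearly equivalent for normal mixtures on a fixed bounded parameter set. Our Theorem 3 describes what happens to robustness as that set grows.

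Section 2 fixes the setting. Section 3 treats the breakdown point, Section 4 the maximal bias, and Section 5 generators that depend on the sample size. Proofs are in Appendices A and B.

## 2 Minimum-Divergence Functionals under Contamination

**Finite mixtures.** Let $h_\phi$, $\phi\in\Phi$, be densities with respect to a $\sigma$-finite measure, and fix $K\ge2$. Let $\mathcal M_K$ be the set of probability measures on $\Phi$ with at most $K$ atoms, and let $\mathcal M_K(J)$ consist of those supported in $J$. Write $f_\nu=\int h_\phi\,d\nu(\phi)$, and write $\langle\phi\rangle$ for the unit mass at $\phi$.

- **(H1)** $\Phi\subset\mathbb R^d$ is closed and unbounded. For each $y$, $h_\phi(y)$ is positive, is continuous in $\phi$, and tends to $0$ as $|\phi|\to\infty$.
- **(H2)** In addition to (H1), $\Phi$ is an interval and $h_\phi(y)=e^{\phi y-\psi(\phi)}h_0(y)$. Here $\psi$ is finite on $\mathbb R$, and $h_0$ is not concentrated on finitely many points.

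The $N(\phi,1)$ family satisfies (H2), as does the Poisson family with mean $e^\phi$ and $\Phi=[\phi_{\min},\infty)$. The Poisson–Gamma and Poisson–lognormal families satisfy (H1) if the shape parameter is confined to a compact set and the mean is bounded away from zero.

**Divergences.** Let $D(g,f)=\int G(g/f-1)f$. The RAF is $A(\delta)=(1+\delta)G'(\delta)-G(\delta)$, with $A(-1)=-G(-1)$.

- **(R1)** $G:[-1,\infty)\to[0,\infty)$ is convex and continuous, and is $C^2$ on $(-1,\infty)$. It satisfies $G(0)=G'(0)=0$, $G''(0)=1$, and $G'(\infty):=\lim_{\delta\to\infty}G(\delta)/\delta<\infty$.
- **(R2)** In addition to (R1), $A(\delta)=O(\sqrt\delta)$ as $\delta\to\infty$.

Since $G'(\infty)=\int_0^\infty A(\delta)(1+\delta)^{-2}d\delta$, all the bounded-RAF generators of Li and Vidyashankar satisfy (R2). So does the Hellinger generator $2(\sqrt{1+\delta}-1)^2$. The slope $G'(\infty)$ equals $2$ for Hellinger, $1$ for the negative exponential divergence (NED), and $e-2$ for its variant vNED. We compare the functionals
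$$T_G(g)=\arg\min_{\nu\in\mathcal M_K}D(g,f_\nu),\qquad T_1(g)=\arg\min_{\nu\in\mathcal M_K}\|g-f_\nu\|_1 .$$
Both sets are nonempty by Lemma 1.

**Breakdown and bias.** Let $\mathcal N_\epsilon(\nu)=\{(1-\epsilon)f_\nu+\epsilon q: q\text{ a density}\}$. The breakdown point $\epsilon^\star(T,\nu)$ is the infimum of those $\epsilon$ for which the atoms of the measures in $\bigcup_{g\in\mathcal N_\epsilon(\nu)}T(g)$ form an unbounded set.

Let $W$ be the Wasserstein distance with cost $\min(|\phi-\phi'|,1)$. With this truncation, a distant atom of small weight is not by itself a large error. Under (H2), fix a compact interval $S\subset\Phi$ of positive length and set
$$B_W(T,\epsilon)=\sup_{\nu\in\mathcal M_K(S)}\ \sup_{g\in\mathcal N_\epsilon(\nu)}\ \sup_{\hat\nu\in T(g)}W(\hat\nu,\nu).$$
Define $B_1(T,\epsilon)$ in the same way with the loss $\|f_{\hat\nu}-f_\nu\|_1$. Positive constants $c,C$, including those implicit in $\asymp$, may depend on $G$, $K$, $S$ and the component family. They do not depend on $\epsilon$, $\nu$ or $q$.

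## 3 Breakdown Point Analysis

We measure the separation of $\nu$ from the smaller model by
$$\Delta(\nu)=\inf_{\nu'\in\mathcal M_{K-1}}D(f_\nu,f_{\nu'}),\qquad \tau(\nu)=\inf_{\nu'\in\mathcal M_{K-1}}\|f_\nu-f_{\nu'}\|_1 .$$
The first quantity is the identifiability gap that Li and Vidyashankar use for order selection. It also governs breakdown when the order is known.

**Theorem 1 (Breakdown point).** *Assume (R1) and (H1).*

1. *There is $c_G>0$, depending only on $G$, such that for every $\nu\in\mathcal M_K$,*
$$c_G\,\Delta(\nu)\le\epsilon^\star(T_G,\nu)\le\frac{\Delta(\nu)}{G'(\infty)+\Delta(\nu)},\qquad \epsilon^\star(T_1,\nu)\ge\frac{\tau(\nu)}4 .$$
2. *Under (H2), $\Delta(\nu)\asymp\tau(\nu)^2$ on $\mathcal M_K(S)$. Moreover, uniformly on $\mathcal M_K(S)$,*
$$\epsilon^\star(T_G,\nu)=(1+o(1))\,\frac{\Delta(\nu)}{G'(\infty)}\qquad\text{as }\Delta(\nu)\downarrow0 .$$

**Remark 1 (The quadratic loss).** Under (H2), the breakdown point of $T_G$ on $\mathcal M_K(S)$ is at most a constant times the square of that of $T_1$. If $\nu$ has $K$ atoms and smallest weight $\pi_{\min}$, then $\tau(\nu)\le2\pi_{\min}$, and so $\epsilon^\star(T_G,\nu)=O(\pi_{\min}^2)$. Boundedness of the RAF does not affect the order: the Hellinger and NED breakdown points agree up to constant factors.

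**Remark 2 (An example).** Take $K=2$ and $f_\nu=\frac12N(-\frac12,1)+\frac12N(\frac12,1)$. Its residual against $N(0,1)$ is $\delta=e^{-1/8}\cosh(y/2)-1$, whose second moment is $\cosh(1/4)-1$. For the Hellinger generator, $G(\delta)=2\delta^2/(1+\sqrt{1+\delta})^2$. Hence
$$\Delta(\nu)\le\frac{2\{\cosh(1/4)-1\}}{(1+e^{-1/16})^2}<0.0168,$$
and the breakdown point is below $0.84\%$.

## 4 Maximal Bias

### 4.1 Unrestricted fits

**Theorem 2 (Sharp bias rates).** *Assume (R2) and (H2). As $\epsilon\downarrow0$,*
$$B_W(T_G,\epsilon)\asymp\epsilon^{1/(4K-4)},\qquad B_1(T_G,\epsilon)\asymp\epsilon^{1/2}. \tag{4.1}$$
*The lower bounds need only (R1) in place of (R2). In contrast, over all functionals $T$,*
$$\inf_TB_W(T,\epsilon)\asymp\epsilon^{1/(2K-1)},\qquad \inf_TB_1(T,\epsilon)\asymp\epsilon . \tag{4.2}$$
*The functional $T_1$, which uses neither $S$ nor $\epsilon$, attains both orders in (4.2).*

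The benchmark (4.2) rests on the known methods cited in Section 1.1. We include its proof because $\Phi$ is unbounded. For two normal components, the constant in (4.1) is explicit.

**Corollary 1 (Two normal components).** *Assume (R2), $K=2$ and $h_\phi=N(\phi,1)$ with $\Phi=\mathbb R$. Let $\nu_t$ put equal mass on two points at distance $2t$. As $\epsilon\downarrow0$ and $t\downarrow0$, respectively,*
$$B_W(T_G,\epsilon)\sim\{4G'(\infty)\,\epsilon\}^{1/4},\qquad \epsilon^\star(T_G,\nu_t)\sim\frac{t^4}{4G'(\infty)} .$$

The lower bound also holds for estimators computed from data.

**Corollary 2 (Sample level).** *Assume (R1) and (H2). For each small $\epsilon$ there are $\nu\in\mathcal M_K(S)$ and $g\in\mathcal N_\epsilon(\nu)$ with the following property. If density estimates $g_n$ satisfy $\|g_n-g\|_1\to0$ in probability, then, with probability tending to one, every $\hat\nu\in T_G(g_n)$ has $W(\hat\nu,\nu)\ge c\,\epsilon^{1/(4K-4)}$.*

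**Remark 3 (Relation to the DM algorithm).** The lower bounds concern global minimizers, which are the limits of the optimal DM sequences of Li and Vidyashankar. They do not determine which fixed point a locally initialized run reaches. The upper bounds in (4.1) use only $D(g,f_{\hat\nu})\le D(g,f_\nu)$. By monotone descent, they hold for every iterate of a population DM sequence started at $\nu$.

### 4.2 Fits restricted to a bounded interval

The contamination behind Theorem 2 is a distant cluster, so it is natural to bound the fitted parameters. The next result shows how tight that bound must be. Let $T_G^L(g)$ be the set of minimizers of $D(g,f_\nu)$ over $\mathcal M_K([-L,L])$, and put
$$\gamma(\rho)=\begin{cases}\rho^2+(1-\rho)^2,&0\le\rho\le1/2,\\ 1/2,&1/2\le\rho\le\infty.\end{cases}$$

**Theorem 3 (Phase transition).** *Assume (R2) and $h_\phi=N(\phi,1)$ with $\Phi=\mathbb R$. Suppose that $S\subset[-L_\epsilon,L_\epsilon]$ and that $L_\epsilon/\sqrt{2\log(1/\epsilon)}\to\rho\in[0,\infty]$ as $\epsilon\downarrow0$. Then*
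$$B_1(T_G^{L_\epsilon},\epsilon)=\epsilon^{\gamma(\rho)+o(1)},\qquad B_W(T_G^{L_\epsilon},\epsilon)=\epsilon^{\min\left\{\frac1{2K-1},\,\frac{\gamma(\rho)}{2K-2}\right\}+o(1)} .$$
*In particular, the Wasserstein exponent is minimax if and only if*
$$\rho\le\rho_K:=\frac12\left(1-\sqrt{\frac{2K-3}{2K-1}}\right).$$

**Remark 4.** A fixed compact parameter space therefore restores the minimax exponents as $\epsilon\downarrow0$. The admissible radius grows very slowly, however, with $\rho_2\approx0.21$ and $\rho_K\sim1/(4K)$. The contamination used in the proof contains no distant cluster. It roughly doubles the density of the truth on its own upper $\epsilon$-tail.

## 5 Generators That Depend on the Sample Size

Theorem 2 holds $G$ fixed. The loss can be avoided, without giving up efficiency, by letting the quadratic region of $G$ shrink with $n$. For $0<s\le1$, consider the pseudo-Huber generator
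$$G_s(\delta)=s\left(\sqrt{s^2+\delta^2}-s\right).$$
It satisfies (R2), has a bounded RAF, and has slope $G_s'(\infty)=s$.

**Theorem 4 (Efficiency with the minimax order in $\epsilon$).** *Consider Poisson components with $\Phi=[\phi_{\min},\infty)$. Let $g_n$ be the empirical mass function of $n$ i.i.d. observations. Let $s_n\in(0,1]$ satisfy $s_n\to0$ and $\sqrt n\,s_n\to\infty$, and let $\hat\nu_n\in T_{G_{s_n}}(g_n)$.*

1. *For all $\epsilon\in[0,1]$, $\nu\in\mathcal M_K(S)$ and sampling distributions $g\in\mathcal N_\epsilon(\nu)$,*
$$\mathbb E\,W(\hat\nu_n,\nu)\le C(\epsilon+s_n)^{1/(2K-1)},$$
*where $C$ does not depend on $n$.*
2. *Suppose that $g=f_\nu$, where $\nu$ has exactly $K$ atoms, all interior to $\Phi$. Parametrize by $\theta=(\pi_1,\dots,\pi_{K-1},\phi_1<\dots<\phi_K)$, with true value $\theta^\star$ and Fisher information $I(\theta^\star)$. Then*
$$\sqrt n(\hat\theta_n-\theta^\star)\Rightarrow N(0,I(\theta^\star)^{-1}).$$

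## 6 Concluding Remarks

Under (H2), no fixed generator satisfying (R1) gives a global minimizer with minimax bias over the unrestricted mixture model. Within (R2), the choice of generator affects only constants. We have identified two remedies: a sufficiently tight parameter space for normal mixtures, and a generator whose slope at infinity tends to zero for Poisson mixtures.

**Future work.** For Poisson–Gamma and Poisson–lognormal mixtures, Theorem 1 determines the breakdown point up to constants, but the exact bias exponents remain open. So does the breakdown point of DM iterates with a data-driven initialization.

## SUPPLEMENTARY MATERIAL

## A: Auxiliary Results

Write $H^2(g,f)=\int(\sqrt g-\sqrt f)^2$ and $\|r\|_{p,f}=(\int|r|^pf)^{1/p}$. Put $\Psi(a,b)=bG(a/b-1)$ and $\Psi(a,0)=aG'(\infty)$. Then $D(g,f)=\int\Psi(g,f)$ is defined for all nonnegative integrable $g$ and $f$.

**Splitting.** Every sequence $\hat\nu_j\in\mathcal M_K$ has a subsequence along which
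$$\hat\nu_j=(1-w_j)\nu_j'+w_j\xi_j . \tag{A.1}$$
Here $w_j\to w\in[0,1]$, the measures $\nu'_j\in\mathcal M_K$ are supported in a fixed compact set and converge weakly to some $\nu'$, and all atoms of $\xi_j$ tend to infinity. By (H1), $f_{\xi_j}\to0$ and $f_{\hat\nu_j}\to(1-w)f_{\nu'}$ pointwise. We may take $\nu_j',\nu'\in\mathcal M_{K-1}$ if some atom of $\hat\nu_j$ tends to infinity, or if $\hat\nu_j\in\mathcal M_{K-1}$.

**Lemma 1 (Basic properties).** *Assume (R1) and (H1).*

(a) *$D$ is jointly convex and subadditive, and $cH^2\le D\le CH^2$.*

(b) *If $g\in\mathcal N_\epsilon(\nu)$ and a density $f'$ satisfies $D(g,f')\le D(g,f_\nu)$, then*
$$D(g,f')\le G(-\epsilon)+\epsilon G'(\infty),\qquad \|f'-f_\nu\|_1\le2H(f',f_\nu)\le C\sqrt\epsilon .$$

(c) *$|D(g,f)-D(g',f)|\to0$ as $\|g-g'\|_1\to0$, uniformly over densities $f$.*

(d) *$T_G(g)$ and $T_1(g)$ are nonempty.*

*The constants depend only on $G$.*

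*Proof.* The function $\Psi$ is convex and positively homogeneous, hence subadditive. The ratio $G(\delta)/(\sqrt{1+\delta}-1)^2$ extends to a positive continuous function on $[-1,\infty]$. This proves (a).

Subadditivity gives
$$D(g,f_\nu)\le D((1-\epsilon)f_\nu,f_\nu)+D(\epsilon q,0)=G(-\epsilon)+\epsilon G'(\infty)\le C\epsilon .$$
Part (b) follows from (a) and the triangle inequality for $H$.

Since $G$ is uniformly continuous, for each $\eta>0$ we have $|G(u)-G(v)|\le\eta+C_\eta|u-v|$. This gives (c).

For (d), set $\tilde\Psi(a,b)=\Psi(a,b)-G(-1)b$. This function is continuous, is nonincreasing in $b$ by subadditivity, and satisfies $|\tilde\Psi(a,b)|\le\eta b+C_\eta a$. Split a minimizing sequence as in (A.1). Apply Fatou's lemma to $\tilde\Psi(g,f_{\hat\nu_j})+\eta f_{\hat\nu_j}+C_\eta g$ and let $\eta\downarrow0$. This yields
$$\liminf_j\int\tilde\Psi(g,f_{\hat\nu_j})\ge\int\tilde\Psi(g,(1-w)f_{\nu'})\ge\int\tilde\Psi(g,f_{\nu'}),$$
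so $\nu'$ is a minimizer. The same argument applies to $G(\delta)=|\delta|$. ∎

The next lemma is a form of the moment comparison of Heinrich and Kahn (2018) and Wu and Yang (2020). The use of interpolation follows the latter.

**Lemma 2 (Signed mixtures).** *Assume (H2). Fix $N\ge2$ and a compact interval $J$ of positive length. Put $R=1+\max_J|\phi|$ and $\bar h(y)=e^{R|y|}h_0(y)$. Let $v=\int h_\phi\,d\sigma$, where $\sigma$ is a signed measure with at most $N$ atoms, all in $J$. The following hold, with constants depending on $J$ and $N$.*

(a) *$|v|\le C\|v\|_1\bar h$. Consequently, $\|v/f\|_{p,f}\le C_p\|v\|_1$ for every $1\le p<\infty$ and every mixture $f$ with atoms in $J$.*

(b) *An $L^1$-bounded sequence of such functions $v$ has a pointwise convergent subsequence.*

(c) *If $\sigma=\nu-\nu'$ for probability measures $\nu,\nu'$, then $W(\nu,\nu')^{N-1}\le C\|v\|_1$.*

*Proof.* Choose $x_1<\dots<x_N$ in $J$ that include the atoms of $\sigma$. For smooth $u$, Newton's interpolation formula gives
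$$\int u\,d\sigma=\sum_{l=1}^Na_l\,u[x_1,\dots,x_l],\qquad a_l=\int\prod_{i<l}(\phi-x_i)\,d\sigma(\phi), \tag{A.2}$$
where brackets denote divided differences.

Take $u(\phi)=h_\phi(y)$. Its derivatives of order at most $N$ are bounded on $J$ by $C\bar h(y)$. Its divided differences therefore obey the same bound. They also extend continuously, pointwise and in $L^1$, to the compact set of node vectors $x_1\le\dots\le x_N$.

For each node vector, these $N$ functions of $y$ span the same space as the functions $y^me^{xy}h_0(y)$, where $x$ is a node and $m$ is less than its multiplicity. The latter are linearly independent in $L^1$, because a nonzero real exponential polynomial has finitely many zeros. Compactness now gives $\max_l|a_l|\le C\|v\|_1$. This proves (b) and the first claim in (a). The second claim follows from $f\ge ce^{-R|y|}h_0$ and the finiteness of $\psi$.

For (c), let $F_i=\sigma((-\infty,x_i])$ and $d_i=x_{i+1}-x_i$. Then $|F_i|\le1$ and $W(\nu,\nu')\le\sum_i|F_i|d_i$. Apply (A.2) to a smooth function that equals $1$ up to $x_i$, equals $0$ from $x_{i+1}$ on, and has $l$th derivative $O(d_i^{-l})$. This gives $|F_i|\le C\|v\|_1d_i^{-(N-1)}$. Hence $(|F_i|d_i)^{N-1}\le|F_i|d_i^{N-1}\le C\|v\|_1$. ∎

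**Lemma 3 (Distant atoms).** *Assume (H2).*

(a) *If $\nu_j\in\mathcal M_K(S)$ and $\hat\nu_j$ is split as in (A.1), then for large $j$,*
$$\max\{w_j,\|f_{\nu_j'}-f_{\nu_j}\|_1\}\le2\|f_{\hat\nu_j}-f_{\nu_j}\|_1 .$$

(b) *For all $\nu\in\mathcal M_K(S)$ and $\hat\nu\in\mathcal M_K$, we have $W(\hat\nu,\nu)^{2K-1}\le C\|f_{\hat\nu}-f_\nu\|_1$.*

(c) *There is a compact interval $S'$, containing the $1$-neighborhood of $S$, such that the exponent in (b) can be replaced by $2K-2$ whenever $\hat\nu$ has an atom outside $S'$.*

*Proof.* Put $z_j=(1-w_j)f_{\nu'_j}-f_{\nu_j}$. Lemma 2 gives $|z_j|\le C\|z_j\|_1\bar h$, so
$$\|z_j+w_jf_{\xi_j}\|_1\ge\|z_j\|_1+w_j-2(C\|z_j\|_1+w_j)\int\min(\bar h,f_{\xi_j}).$$
The last integral tends to zero by dominated convergence. Since $\|f_{\nu_j'}-f_{\nu_j}\|_1\le\|z_j\|_1+w_j$, part (a) follows.

If (b) fails, take a sequence along which it fails with $C=j$, and split it. We have $W(\hat\nu_j,\nu_j)\le w_j+W(\nu_j',\nu_j)$. Part (a) and Lemma 2(c) with $N=2K$ then give a contradiction.

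If (c) fails, the violating sequence can be chosen with an atom of modulus greater than $j$. Then $\nu'_j\in\mathcal M_{K-1}$, and the same argument applies with $N=2K-1$. ∎

**Lemma 4 (The cost of losing a component).** *Assume (R1) and (H2). Let $0<\epsilon_j\to0$, $\nu_j\in\mathcal M_K(S)$ and $g_j\in\mathcal N_{\epsilon_j}(\nu_j)$. Suppose that $\hat\nu_j\in T_G(g_j)$ has an atom tending to infinity. Then, along a subsequence, (A.1) holds with $\nu'_j\in\mathcal M_{K-1}$ and $w_j=O(\sqrt{\epsilon_j})$, and there is $\chi\le2G'(\infty)$ such that*
$$\frac1{\epsilon_j}\int\frac{(f_{\nu_j'}-f_{\nu_j})^2}{f_{\nu'_j}}\to\chi,\qquad \frac{D(f_{\nu_j},f_{\nu_j'})}{\epsilon_j}\to\frac\chi2 .$$

*Proof.* Let $v_j=f_{\nu_j'}-f_{\nu_j}$. Lemmas 1(b) and 3(a) give $w_j+\|v_j\|_1=O(\sqrt{\epsilon_j})$. Using Lemma 2(b) and $\|g_j-f_{\nu_j}\|_1\le2\epsilon_j$, pass to a subsequence along which, almost everywhere,
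$$f_{\nu_j}\to f>0,\qquad \frac{v_j}{\sqrt{\epsilon_j}}\to v,\qquad \frac{w_j}{\sqrt{\epsilon_j}}\to\omega,\qquad \frac{g_j-f_{\nu_j}}{\sqrt{\epsilon_j}}\to0 .$$
By Lemma 2(a), $|v_j|\le C\sqrt{\epsilon_j}\,\bar h$, so $\int v=0$. Also,
$$\Psi(f_{\nu_j},f_{\nu'_j})\le Cv_j^2/f_{\nu'_j}\le C\epsilon_je^{3R|y|}h_0 .$$
Dominated convergence and $G(\delta)\sim\delta^2/2$ give both stated limits, with $\chi=\int v^2/f$.

Finally, $(f_{\hat\nu_j}-g_j)/\sqrt{\epsilon_j}\to v-\omega f$ almost everywhere. By Lemma 1(b) and Fatou's lemma,
$$G'(\infty)\ge\liminf_j\frac{D(g_j,f_{\hat\nu_j})}{\epsilon_j}\ge\int\frac{(v-\omega f)^2}{2f}=\frac{\chi+\omega^2}2 .\qquad∎$$

**Lemma 5 (Fits with comparable moments).** *Assume (R2) and fix $p>2$. There are constants $c_0,C$, depending only on $G$ and $p$, with the following property. Let $f>0$, $f'$ and $g$ be densities, and put $r=f'/f-1$. Suppose that*
$$\|g-f\|_1\le2\epsilon,\qquad D(g,f')\le D(g,f),\qquad \|r\|_{p,f}\le\Lambda\|r\|_{2,f}<\infty,\qquad \Lambda^2\epsilon^{1-2/p}\le c_0 .$$
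*Then, with $x_0=\Lambda\epsilon^{1-1/p}$,*
$$\|f'-f\|_1\le\|r\|_{2,f}\le Cx_0,\qquad D(g,f)-D(g,f')\le Cx_0^2 .$$

*Proof.* Put $\delta=g/f-1$ and define
$$U(\delta,r)=\Psi(1+\delta,1+r)-\Psi(1+\delta,1)+A(\delta)r .$$
Then
$$D(g,f')-D(g,f)=\int U(\delta,r)f-\int A(\delta)\,r f . \tag{A.3}$$
The function $U$ is the first-order Taylor remainder of a convex function of $r$, so $U\ge0$. Since $\partial_r^2U(0,0)=1$, there is $\eta>0$ such that $U\ge r^2/4$ whenever $|\delta|,|r|\le\eta$.

By (R2), $|A(\delta)|\le C\min(|\delta|,\sqrt{|\delta|})$, and therefore $|A(\delta)|^{p/(p-1)}\le C|\delta|$. Write $x=\|r\|_{2,f}$. Since $\int|\delta|f\le2\epsilon$, the Hölder and Markov inequalities give
$$\int|A(\delta)r|f\le C_1x_0x,\qquad \int_{|\delta|>\eta}r^2f\le Cc_0x^2,\qquad \int_{|r|>\eta}r^2f\le C\Lambda^px^p .$$

Suppose that $x>Mx_0$, where $M=9C_1$. Moving $f'$ along the segment toward $f$ preserves all the hypotheses, by convexity of $D$. We may thus assume that $x=Mx_0$. Then
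$$\Lambda^px^{p-2}=M^{p-2}(\Lambda^2\epsilon^{1-2/p})^{p-1}\le M^{p-2}c_0^{p-1}.$$
For small $c_0$, the right side of (A.3) is therefore at least $x^2/8-C_1x_0x>0$. This is a contradiction, so $x\le Mx_0$. The last claim follows from (A.3) and $U\ge0$. ∎

The final lemma is a Nikolskii-type inequality for exponential sums, proved by an extrapolation step in the style of Turán. Jung and Gao (2026) use polynomial inequalities of this kind on a fixed interval. We need the dependence on the length of the interval.

**Lemma 6 (Reverse Hölder inequality).** *Let $h_\phi=N(\phi,1)$, $p\ge2$ and $L\ge1$. Let $f$ be a mixture with atoms in $S$, and let $v$ be a signed mixture with at most $N$ atoms, all in $[-L,L]$. Then*
$$\|v/f\|_{p,f}\le\exp\{(p-2)L^2/2+CL\}\,\|v/f\|_{2,f},$$
*where $C$ depends only on $N$, $p$ and $S$.*

*Proof.* Write $v/h_0=P(y)=\sum_{i=1}^Nc_ie^{\phi_iy}$, and normalize so that $\|v/f\|_{2,f}=1$. For some $R$ depending on $S$, we have $ce^{-R|y|}\le f/h_0\le e^{R|y|}$. It follows that
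$$\int_z^{z+1/L}P(y)^2dy\le e^{z^2/2+CL}\qquad(|z|\le2L).$$

The function $Q(u)=P(z+u/L)$ solves $\prod_i(\partial-\phi_i/L)Q=0$, and the characteristic roots lie in $[-1,1]$. Solutions depend continuously on the roots and the initial data, and nonzero initial data give a nonzero solution. By compactness, $\max_{l<N}|Q^{(l)}(0)|\le C\|Q\|_{L^2[0,1]}$. Hence
$$|P^{(l)}(z)|\le e^{z^2/4+CL}\qquad(|z|\le2L,\ l<N). \tag{A.4}$$

For $s\ge0$, apply (A.2) to $u(\phi)=e^{\phi s}$ and $\sigma=\sum_ic_ie^{2L\phi_i}\langle\phi_i\rangle$. The left side is $P(2L+s)$. The coefficients are $a_l=\{\prod_{i<l}(\partial-\phi_i)P\}(2L)$, so (A.4) gives $|a_l|\le e^{L^2+CL}$. The divided differences are at most $s^{l-1}e^{Ls}/(l-1)!\le e^{(L+1)s}$. Arguing symmetrically on the left, we obtain
$$|P(y)|\le\exp\{L|y|-L^2+|y|+CL\}\qquad(|y|\ge2L). \tag{A.5}$$

Now $\|v/f\|_{p,f}^p\le C\int|P(y)|^pe^{-y^2/2+C|y|}dy$. On $|y|\le2L$, (A.4) bounds the integrand by $\exp\{(p-2)L^2+CL\}$. On $|y|\ge2L$, (A.5) bounds it by
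$$\exp\{p(p-2)L^2/2-(|y|-pL)^2/2+C|y|+CL\}.$$
The integral is thus at most $\exp\{p(p-2)L^2/2+CL\}$. Taking $p$th roots completes the proof. ∎

## B: Proofs of the Main Results

### Proof of Theorem 1

*Upper bound in part 1.* Let $g_\phi=(1-\epsilon)f_\nu+\epsilon h_\phi$. Fitting $(1-\epsilon)\nu'+\epsilon\langle\phi\rangle$ with $\nu'\in\mathcal M_{K-1}$ and using subadditivity gives
$$\min_{\tilde\nu\in\mathcal M_K}D(g_\phi,f_{\tilde\nu})\le(1-\epsilon)\Delta(\nu). \tag{B.1}$$

For $0<b<G'(\infty)$ there is $M$ such that $G(u-1)\ge b(u-M)_+$ for all $u\ge0$. Hence every mixture $f$ satisfies
$$D(g_\phi,f)\ge b\int(\epsilon h_\phi-Mf)_+=b\Big\{\epsilon-\int\min(\epsilon h_\phi,Mf)\Big\}.$$
The last integral tends to zero as $|\phi|\to\infty$, and it is $M$-Lipschitz in $f\in L^1$. For compact $J$, the mixtures indexed by $\mathcal M_K(J)$ form an $L^1$-compact set, by (H1) and Scheffé's lemma. The convergence is therefore uniform on that set, and
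$$\liminf_{|\phi|\to\infty}\ \inf_{\tilde\nu\in\mathcal M_K(J)}D(g_\phi,f_{\tilde\nu})\ge\epsilon G'(\infty). \tag{B.2}$$
If $\epsilon G'(\infty)>(1-\epsilon)\Delta(\nu)$, then for large $|\phi|$ every minimizer has an atom outside $J$. Since $J$ is arbitrary, the upper bound follows.

*Lower bounds in part 1.* Suppose that $T_G$ breaks down at level $\epsilon$. Take minimizers $\hat\nu_j$ with an atom tending to infinity and split them, so that $\nu'\in\mathcal M_{K-1}$. The functions $\sqrt{f_{\hat\nu_j}}$ are bounded in $L^2$ and converge pointwise, so they converge weakly. Thus
$$\int\sqrt{f_\nu f_{\hat\nu_j}}\to\sqrt{1-w}\int\sqrt{f_\nu f_{\nu'}}\le\int\sqrt{f_\nu f_{\nu'}} .$$
Lemma 1 now gives
$$\Delta(\nu)\le CH^2(f_\nu,f_{\nu'})\le C\lim_jH^2(f_\nu,f_{\hat\nu_j})\le C\epsilon .$$

For $T_1$, minimizers satisfy $\|f_{\hat\nu_j}-f_\nu\|_1\le4\epsilon$. The same splitting gives
$$\tau(\nu)\le2\int(f_\nu-f_{\nu'})_+\le2\lim_j\int(f_\nu-f_{\hat\nu_j})_+\le4\epsilon .$$

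*Part 2.* Lemma 1(a) gives $\Delta\ge c\tau^2$. If the reverse inequality failed, there would be $\nu_j\in\mathcal M_K(S)$ and $\hat\nu_j\in\mathcal M_{K-1}$ with $\Delta(\nu_j)>j\|f_{\hat\nu_j}-f_{\nu_j}\|_1^2$. After splitting, Lemmas 2(a) and 3(a) give
$$\Delta(\nu_j)\le C\int\frac{(f_{\nu_j'}-f_{\nu_j})^2}{f_{\nu_j}}\le C\|f_{\hat\nu_j}-f_{\nu_j}\|_1^2,$$
which is a contradiction.

Now let $0<\Delta(\nu_j)\to0$, and put $\epsilon_j=(1+1/j)\,\epsilon^\star(T_G,\nu_j)$. By part 1, $0<\epsilon_j\to0$. The neighborhoods $\mathcal N_\epsilon$ increase with $\epsilon$, so some $g_j\in\mathcal N_{\epsilon_j}(\nu_j)$ has a minimizer with an atom of modulus greater than $j$. Applying Lemma 4 to arbitrary subsequences gives $\limsup_j\Delta(\nu_j)/\epsilon_j\le G'(\infty)$. Together with the upper bound in part 1, this proves the claim. ∎

### Proof of Theorem 2

*A pair of close mixtures.* Let $\phi_0=\min S$. For $N\ge2$ and small $t>0$, define
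$$\nu^{\rm e}=2^{1-N}\sum_{i\text{ even}}\binom Ni\langle\phi_0+it\rangle,\qquad \nu^{\rm o}=2^{1-N}\sum_{i\text{ odd}}\binom Ni\langle\phi_0+it\rangle .$$
The difference of their densities is a multiple of an $N$th finite difference of $\phi\mapsto h_\phi$. Hence
$$|f_{\nu^{\rm e}}-f_{\nu^{\rm o}}|\le Ct^N\bar h . \tag{B.3}$$

When $N=2K-2$, the two measures have $K$ and $K-1$ atoms, respectively. In this case, suppose that $\hat\nu\in\mathcal M_K$ has an atom outside $S'$. The $K$ open intervals of radius $t$ around the atoms of $\nu^{\rm e}$ are disjoint, so one of them contains no atom of $\hat\nu$. With Lemma 3(c), this gives
$$W(\hat\nu,\nu^{\rm e})\ge2^{1-N}t,\qquad \|f_{\hat\nu}-f_{\nu^{\rm e}}\|_1\ge ct^{2K-2}. \tag{B.4}$$

*Lower bounds in (4.1).* Take $N=2K-2$ and $t=c_1\epsilon^{1/(4K-4)}$. By (B.3) and Lemmas 1(a) and 2(a),
$$\Delta(\nu^{\rm e})\le Ct^{4K-4}<\epsilon G'(\infty)$$
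if $c_1$ is small. By (B.1) and (B.2), for large $|\phi|$ every element of $T_G(g_\phi)$ has an atom outside $S'$. Now (B.4) gives both lower bounds.

*Upper bounds in (4.1).* Let $g\in\mathcal N_\epsilon(\nu)$ and suppose that $D(g,f_{\hat\nu})\le D(g,f_\nu)$. Lemma 1(b) gives the $L^1$ bound. If $\hat\nu$ has an atom outside $S'$, Lemma 3(c) then gives $W(\hat\nu,\nu)\le C\epsilon^{1/(4K-4)}$.

Suppose instead that $\hat\nu$ is supported in $S'$, or in any other fixed compact interval. By Lemma 2(a), Lemma 5 applies with a constant $\Lambda$. Thus, for each $p>2$ and all small $\epsilon$,
$$\|f_{\hat\nu}-f_\nu\|_1\le C_p\epsilon^{1-1/p},\qquad D(g,f_\nu)-D(g,f_{\hat\nu})\le C_p\epsilon^{2-2/p}. \tag{B.5}$$
With $p=4$, Lemma 3(b) gives $W(\hat\nu,\nu)\le C\epsilon^{3/(8K-4)}$. This is at most $C\epsilon^{1/(4K-4)}$ because $K\ge2$.

*Proof of (4.2).* We have $B_1(T_1,\epsilon)\le4\epsilon$, and Lemma 3(b) gives the corresponding bound on $B_W(T_1,\epsilon)$.

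The lower bounds use the usual two-point argument (see Chen, Gao and Ren, 2018). Take $N=2K-1$, so that both measures have $K$ atoms. Let $t=c_1\epsilon^{1/(2K-1)}$, with $c_1$ so small that $\|f_{\nu^{\rm e}}-f_{\nu^{\rm o}}\|_1\le2\epsilon$. Then $(1-\epsilon)\max(f_{\nu^{\rm e}},f_{\nu^{\rm o}})$ has integral at most one. Any density above it lies in both contamination neighborhoods.

On the other hand, $W(\nu^{\rm e},\nu^{\rm o})\ge t$, and Lemma 3(b) gives $\|f_{\nu^{\rm e}}-f_{\nu^{\rm o}}\|_1\ge c\epsilon$. The triangle inequality completes the proof. ∎

### Proof of Corollary 1

For the upper bound on $B_W$, take $\epsilon_j\to0$, $\nu_j\in\mathcal M_2(S)$, and minimizers $\hat\nu_j$ at densities in $\mathcal N_{\epsilon_j}(\nu_j)$. Along a subsequence with bounded atoms, (B.5) with $p=8$ and Lemma 3(b) give $W(\hat\nu_j,\nu_j)=O(\epsilon_j^{7/24})=o(\epsilon_j^{1/4})$.

Along a subsequence with an atom tending to infinity, Lemma 4 applies with $\nu_j'=\langle m_j\rangle$. Put $V_j=\int(\phi-m_j)^2d\nu_j$. The function $(y-m_j)^2-1$ has mean $V_j$ under $f_{\nu_j}$. Under $h_{m_j}$ it has mean $0$ and variance $2$. By the Cauchy–Schwarz inequality,
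$$V_j^2\le2\int\frac{(f_{\nu_j}-h_{m_j})^2}{h_{m_j}}\le\{4G'(\infty)+o(1)\}\epsilon_j .$$
Since $W(\hat\nu_j,\nu_j)\le w_j+\sqrt{V_j}$, we conclude that
$$B_W(T_G,\epsilon)\le(1+o(1))\{4G'(\infty)\epsilon\}^{1/4}. \tag{B.6}$$

By translation, we may center both $S$ and $\nu_t$ at $0$. Then
$$f_{\nu_t}/h_0-1=e^{-t^2/2}\cosh(ty)-1=t^2(y^2-1)/2+o(t^2).$$
Dominated convergence, justified as in (B.3), gives $D(f_{\nu_t},h_0)\sim t^4/4$. By Theorem 1,
$$\epsilon^\star(T_G,\nu_t)\le(1+o(1))\,t^4/\{4G'(\infty)\}. \tag{B.7}$$

If $t\le1/2$, a two-atom measure with an atom outside $S'$ is at distance at least $t$ from $\nu_t$. Hence $B_W(T_G,\epsilon)\ge t$ whenever $\epsilon>\epsilon^\star(T_G,\nu_t)$. With (B.7), this gives the lower bound matching (B.6). With (B.6), it gives the lower bound matching (B.7). ∎

### Proof of Corollary 2

Take $\nu=\nu^{\rm e}$ and $g=g_\phi$ from the proof of the lower bounds in (4.1). By (B.1) and (B.2), the minimum of $D(g,\cdot)$ over $\mathcal M_K$ is strictly smaller than its infimum over $\mathcal M_K(S')$. By Lemma 1(c), the same holds for $g_n$ with probability tending to one. Now apply (B.4). ∎

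### Proof of Theorem 3

Write $\ell=\sqrt{2\log(1/\epsilon)}$.

*Upper bounds.* The truth is feasible, so every minimizer satisfies $D(g,f_{\hat\nu})\le D(g,f_\nu)$. If $\rho\ge1/2$, the upper bounds in (4.1) therefore apply.

If $\rho<1/2$, fix $\rho'\in(\rho,1/2)$ and put $p=1/\rho'$. For small $\epsilon$, Lemma 6 applies to $v=f_{\hat\nu}-f_\nu$ with $L=\rho'\ell$ and $N=2K$. It gives the moment condition of Lemma 5 with $\Lambda=\epsilon^{-\rho'(1-2\rho')+o(1)}$. Consequently,
$$\Lambda^2\epsilon^{1-2/p}=\epsilon^{(1-2\rho')^2+o(1)}\to0,\qquad \Lambda\epsilon^{1-1/p}=\epsilon^{\gamma(\rho')+o(1)} .$$
Applying Lemma 5 and letting $\rho'\downarrow\rho$ gives the $L^1$ bound.

If $\hat\nu$ has an atom outside $S'$, Lemma 3(c) gives $W(\hat\nu,\nu)\le\epsilon^{\gamma(\rho)/(2K-2)+o(1)}$. Otherwise, (B.5) with arbitrarily large $p$ and Lemma 3(b) give $W(\hat\nu,\nu)\le\epsilon^{1/(2K-1)+o(1)}$.

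*Lower bounds.* The bounds (4.2) settle the case $\rho=0$, and they supply the exponent $1/(2K-1)$ for every $\rho$. For $\rho>0$, we use a tail calibration familiar from sparse mixture detection (Donoho and Jin, 2004).

Fix $0<\rho'<\min(\rho,1/2)$ and $\beta\in(\gamma(\rho'),1)$. Define $p>2$ by $1-1/p=\beta$. Take the pair $\nu^{\rm e},\nu^{\rm o}$ with $N=2K-2$ and $t^N=\epsilon^\beta$, and write $f=f_{\nu^{\rm e}}$ and $v=f_{\nu^{\rm o}}-f$.

Choose $E=[y_0,\infty)$ with $\int_Ef=\epsilon$. Since the atoms are bounded, $y_0\sim\ell$. Set
$$g=(1-\epsilon+\mathbf 1_E)f\in\mathcal N_\epsilon(\nu^{\rm e}).$$
Let $a=\rho'\ell$. For $0<w<1$, the mixture $\tilde f=(1-w)f_{\nu^{\rm o}}+wh_a$ is feasible when $\epsilon$ is small. Normal tail bounds and $f\ge ce^{-R|y|}h_0$ give
$$m:=\int_Eh_a=\epsilon^{(1-\rho')^2+o(1)},\qquad 1\le V:=\int\frac{h_a^2}f\le e^{a^2+Ca}=\epsilon^{-2\rho'^2+o(1)} .$$
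By (B.3), $\|v/f\|_{p,f}\le C\epsilon^\beta$. Hölder's inequality then gives $|\int_Ev|\le C\epsilon^{2\beta}$. Put $r=\tilde f/f-1$. Since $m/\epsilon\to\infty$,
$$\int_Erf\ge\frac{wm}2-C\epsilon^{2\beta},\qquad \int r^2f\le2w^2V+C\epsilon^{2\beta}.$$

We now use (A.3) with $\delta=\mathbf 1_E-\epsilon\in[-1/2,1]$. For such $\delta$, we have $U(\delta,r)\le Cr^2$ for all $r\ge-1$. This follows from Taylor's theorem when $|r|\le1/2$, and from $U\le C(1+|r|)$ otherwise. Because $\int rf=0$,
$$\int A(\delta)\,rf=\{A(1-\epsilon)-A(-\epsilon)\}\int_Erf ,$$
and the factor in braces tends to $A(1)>0$. Therefore
$$D(g,f)-D(g,\tilde f)\ge cwm-Cw^2V-C\epsilon^{2\beta}.$$

Take $w$ to be a small constant multiple of $m/V$. The right side is then at least $cm^2/V-C\epsilon^{2\beta}$, and
$$m^2/V\ge\epsilon^{2\gamma(\rho')+o(1)}\gg\epsilon^{2\beta}.$$
By (B.5), no fit supported in $S'$ improves on $D(g,f)$ by more than $C\epsilon^{2\beta}$. Hence every minimizer has an atom outside $S'$. By (B.4),
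$$B_W(T_G^{L_\epsilon},\epsilon)\ge c\,\epsilon^{\beta/(2K-2)},\qquad B_1(T_G^{L_\epsilon},\epsilon)\ge c\,\epsilon^\beta .$$
Finally, $\beta$ can be taken arbitrarily close to $\gamma(\rho)$ by letting $\rho'\uparrow\min(\rho,1/2)$. The formula for $\rho_K$ follows by solving $\gamma(\rho)=(2K-2)/(2K-1)$. ∎

### Proof of Theorem 4

Write $s=s_n$ and $\hat f=f_{\hat\nu_n}$. The function $G_s$ is even and convex, and $G_s(\delta)\le s|\delta|$. Jensen's inequality and the minimizing property give $G_s(\|g_n-\hat f\|_1)\le s\|g_n-f_\nu\|_1$. Equivalently,
$$\sqrt{1+\|g_n-\hat f\|_1^2/s^2}\le1+\|g_n-f_\nu\|_1/s . \tag{B.8}$$

*Part 1.* By (B.8), $\|\hat f-f_\nu\|_1\le2\|g_n-f_\nu\|_1+s$. Coupling the data with a clean sample gives
$$\mathbb E\|g_n-f_\nu\|_1\le2\epsilon+n^{-1/2}\sum_y\sqrt{f_\nu(y)}\le2\epsilon+Cn^{-1/2}.$$
The claim follows from Lemma 3(b), Jensen's inequality and $n^{-1/2}=O(s_n)$.

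*Part 2.* Enlarge $S$ to contain the atoms of $\nu$. By part 1, $W(\hat\nu_n,\nu)\to0$ in probability. Since $\nu$ has exactly $K$ atoms, $d_n:=|\hat\theta_n-\theta^\star|\to0$ in probability. Also, $\|g_n-f_\nu\|_1=o_p(s)$, so (B.8) gives $\|g_n-\hat f\|_1=o_p(s)$. Thus $\hat\delta(y):=g_n(y)/\hat f(y)-1$ is $o_p(s)$ for each fixed $y$.

Near $\theta^\star$, the score $u_\theta=\nabla\log f_\theta$ satisfies $|u_\theta(y)|\le C(1+y)$ and $|\nabla u_\theta(y)|\le C(1+y)^2$, and we have $|\nabla f_\theta|\le C\bar h$. The RAF $A_s$ of $G_s$ is bounded, so we may differentiate under the sum. With probability tending to one,
$$\sum_yA_s(\hat\delta(y))\,\nabla f_{\hat\theta_n}(y)=0 .$$

Write $A_s(\delta)-\delta=\{G_s'(\delta)-\delta\}+\{\delta G_s'(\delta)-G_s(\delta)\}$. Since $G'_s(\delta)=\delta/\sqrt{1+\delta^2/s^2}$ and $s\le1$, each term has modulus at most $|\delta|\min(1,|\delta|/s)$. Moreover, $\sum_y\hat\delta(y)\nabla f_{\hat\theta_n}(y)=n^{-1}\sum_iu_{\hat\theta_n}(Y_i)$. Hence
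$$\Big|\frac1n\sum_iu_{\hat\theta_n}(Y_i)\Big|\le C\sum_y(1+y)\big\{|g_n(y)-f_\nu(y)|+d_n\bar h(y)\big\}\min\Big(1,\frac{|\hat\delta(y)|}s\Big).$$

Each term on the right is $o_p(n^{-1/2}+d_n)$. The tails of the sum are uniformly negligible on this scale, because $\mathbb E|g_n(y)-f_\nu(y)|\le\sqrt{f_\nu(y)/n}$ and $\sum_y(1+y)\{\sqrt{f_\nu(y)}+\bar h(y)\}<\infty$. The whole sum is therefore $o_p(n^{-1/2}+d_n)$.

A Taylor expansion of the score and the uniform law of large numbers now give
$$\{I(\theta^\star)+o_p(1)\}(\hat\theta_n-\theta^\star)=\frac1n\sum_iu_{\theta^\star}(Y_i)+o_p(n^{-1/2}+d_n).$$
The matrix $I(\theta^\star)$ is nonsingular, by the linear independence established in Lemma 2. Hence $d_n=O_p(n^{-1/2})$, and the central limit theorem completes the proof. ∎
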